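\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}

\title{Optimal Convergence Rates for Replica Exchange Langevin Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replica exchange couples a cold and a hot Langevin diffusion through Metropolis swaps. Chen, Chen, Dong, Peng and Wang proved a Poincar\'e inequality for this process on every smooth dissipative objective, with a constant that can be exponential in the inverse low temperature. Under the same assumptions, we determine the worst-case order of both the Poincar\'e and the log-Sobolev constant. Fix the high temperature and the dimension $d$, and let $r$ be the temperature ratio and $a$ the swapping intensity. The worst-case Poincar\'e constant has order $\Phi(r)+r^{d/2}/a$, where $\Phi(r)$ is $1$, $1+\log r$ or $r^{d/2-1}$ for $d=1$, $d=2$ or $d\ge3$. Polylogarithmically many extra replicas cannot improve these exponents. If the global minimizer is unique and nondegenerate, the Poincar\'e constant stays bounded as the low temperature tends to zero, for any fixed $a>0$. We compute its limit whenever the level sets of the objective have measure zero.
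\end{abstract}

\section{Introduction}
We study how fast a diffusion can locate the global minima of a nonconvex function $U$ on $\RR^d$. At a low temperature $\tau_1$, the equilibrium of the Langevin diffusion is concentrated near these minima, but the time needed to leave a wrong well is exponential in $1/\tau_1$ \citep{MS14}. Replica exchange adds a second particle at a higher temperature $\tau_2$, which crosses barriers easily, and proposes at rate $a$ that the two particles trade places.

\citet{Chen19} analyzed this process for smooth and dissipative $U$. They showed that swapping adds a nonnegative term to the Dirichlet form and that a Poincar\'e inequality holds, so that the $\chi^2$-divergence decays exponentially. Their proof of the inequality discards the swapping term. It therefore bounds the Poincar\'e constant $\kappa$ only by that of two independent particles, and leaves the size of the acceleration open.

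In this paper we determine that size for the same process and the same class of objectives, with $\tau_2$ fixed and $r=\tau_2/\tau_1$ large. The answer involves the function
\begin{equation}\label{eq:Phi}
\Phi(r)=\begin{cases}1,&d=1,\\ 1+\log r,&d=2,\\ r^{d/2-1},&d\ge3,\end{cases}\qquad r\ge1.
\end{equation}
We prove that $\kappa=O(\Phi(r)+r^{d/2}/a)$ always, and that this order is attained whenever there are several global minimizers, all nondegenerate. For a generic objective the acceleration is much stronger: two replicas and a fixed swapping intensity give $\kappa=O(1)$.

\vskip4pt
{\noindent\bf Related Work:}
The best earlier bound that we know at this level of generality is due to \citet{Rud26}, and holds on arbitrary state spaces. For two temperatures, his Theorem 2.2 gives $\kappa=O(M^2+M/a)$, where $M=O(r^{d/2})$ is the ratio of the two partition functions. In the worst case this is $O(r^d+r^{d/2}/a)$. We lower the first term from $r^d$ to $\Phi(r)$ and show that both terms are then optimal. \citet{DT22} had obtained polynomial bounds, including a swapping term that corresponds to $r^{d/2}/a$, for targets such as mixtures of log-concave densities. \citet{Deng20} extended the theorem of \citet{Chen19} to a log-Sobolev inequality, without a polynomial bound on its constant.

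The infinite swapping process of \citet{DLPD12} was studied by \citet{MSTW22} for Morse functions with a unique global minimizer. The function $\Phi$ already appears in their Poincar\'e bound, together with a nearly matching lower bound. They also find the Eyring--Kramers dependence on $\tau_2$, which we do not track. Their process remembers which particle is which, and such labeled processes can relax more slowly than the one considered here \citep{DM26}. Their lower bound therefore does not conflict with our bound $\kappa=O(1)$. The closest precursor of that bound is \citet{DT21}, who prove linear convergence of an exchange algorithm with $\tau_1=0$ when $U$ is strongly convex near a unique global minimizer. For a single diffusion, \citet{CS24} compute the low-temperature limit of the Poincar\'e constant under a Polyak--\L ojasiewicz condition, which excludes spurious wells.

Another line of work uses many temperatures and a decomposition of the state space into wells \citep{WSH09a}. In this way \citet{Son26} obtains a spectral gap of order at least $\tau_1^{11}$ for a discrete-time chain on a nondegenerate double well, with about $1/\tau_1$ replicas. \citet{WSH09b} showed that a narrow mode next to a wide one obstructs tempering. Our lower bound for many replicas uses this mechanism.

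\vskip4pt
{\noindent\bf Main Contribution:}
(i) Under smoothness and dissipativity alone, we bound the Poincar\'e and log-Sobolev constants with the optimal joint dependence on $r$ and $a$ (Theorems \ref{thm:PI} and \ref{thm:LSI}). (ii) We give an exact formula for the spectral gap in the limit $\tau_1\to0$, which is positive for generic objectives (Theorem \ref{thm:limit}). (iii) We prove matching lower bounds, with the exact leading constant for fixed $a$, and a lower bound for arbitrary temperature ladders (Theorems \ref{thm:lower} and \ref{thm:ladder}).

\section{Basic Idea}\label{sec:idea}
Normalize $\min U=0$. For $\tau>0$ let
\[
\pi_\tau(\mathrm{d}x)=Z_\tau^{-1}e^{-U(x)/\tau}\ud x,\qquad Z_\tau=\int e^{-U/\tau}\ud x,\qquad D_\tau(g)=\tau\,\pi_\tau(|\nabla g|^2),
\]
where $\nu(g)$ denotes $\int g\ud\nu$. Write $\pi_i=\pi_{\tau_i}$, $D_i=D_{\tau_i}$ and $\pi=\pi_1\otimes\pi_2$. The density of the cold equilibrium with respect to the hot one is
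\[
w=\frac{\mathrm{d}\pi_1}{\mathrm{d}\pi_2}=Me^{-\gamma U},\qquad M=\frac{Z_{\tau_2}}{Z_{\tau_1}}\ge1,\qquad \gamma=\frac1{\tau_1}-\frac1{\tau_2}.
\]
Between swaps, the replica exchange Langevin diffusion $(X_t,Y_t)$ solves
\[
\mathrm{d}X_t=-\nabla U(X_t)\ud t+\sqrt{2\tau_1}\ud W^{(1)}_t,\qquad
\mathrm{d}Y_t=-\nabla U(Y_t)\ud t+\sqrt{2\tau_2}\ud W^{(2)}_t,
\]
with independent Brownian motions. It jumps from $(x,y)$ to $(y,x)$ at rate $a\,s(x,y)$, where $s(x,y)=1\wedge(w(y)/w(x))$. Put $\tilde f(x,y)=f(y,x)$. As shown by \citet{Chen19}, the process is reversible for $\pi$ and has Dirichlet form $\sE^a=\sE_1+\sE_2+a\sS$, where $\sE_1(f)=\tau_1\pi(|\nabla_xf|^2)$, $\sE_2(f)=\tau_2\pi(|\nabla_yf|^2)$ and
\begin{equation}\label{eq:S}
\sS(f)=\frac12\iint \bigl(w(x)\wedge w(y)\bigr)(f-\tilde f)^2\,\pi_2(\mathrm{d}x)\pi_2(\mathrm{d}y).
\end{equation}

The following heuristic explains the results. Suppose that the cold particle sits at one of two equally deep wells. To pull it into the other well, the hot particle must come within distance about $\sqrt{\tau_1}$ of the bottom of that well. A diffusion needs time about $\Phi(r)$ to hit so small a ball. It also spends only a fraction $r^{-d/2}$ of its time there, so a swap is proposed at a useful moment once in time $r^{d/2}/a$. The two delays add, as in the theory of diffusion-controlled reactions \citep{CK49}.

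Suppose instead that the cold particle is trapped at height $h>0$. Then a swap is accepted whenever the hot particle is in $\{U<h\}$. This set does not shrink with $\tau_1$, so the escape time stays bounded. Thus the process is slowed only by competition among points of almost minimal height.

\section{Theoretical Analysis}\label{sec:theory}
This section states the results. Standard tools are listed in \S\ref{sec:back}, and all proofs are in \S\ref{sec:proofs}. We work under the hypotheses of \citet{Chen19}.

\begin{assumption}[Smoothness and Dissipativity]\label{ass}
There are $L,\alpha,\beta>0$ such that $\nabla U$ is $L$-Lipschitz and $\langle x,\nabla U(x)\rangle\ge\alpha|x|^2-\beta$ for all $x\in\RR^d$.
\end{assumption}

We always take $a>0$ and $r=\tau_2/\tau_1\ge2$, and we fix a global minimizer $x^*$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(d,L,\alpha,\beta,\tau_2)$ and may change from line to line. Let $\kappa$ and $\rho$ be the smallest constants such that
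\[
\Var_\pi(f)\le\kappa\,\sE^a(f),\qquad \Ent_\pi(f^2)\le\rho\,\sE^a(f)\qquad\text{for all } f\in H^1(\pi),
\]
where $\Ent_\nu(u)=\nu(u\log u)-\nu(u)\log\nu(u)$. The law $\mu_t$ of $(X_t,Y_t)$ then obeys the usual estimates
\begin{equation}\label{eq:decay}
\chi^2(\mu_t\,\|\,\pi)\le e^{-2t/\kappa}\chi^2(\mu_0\,\|\,\pi),\qquad
\KL(\mu_t\,\|\,\pi)\le e^{-4t/\rho}\KL(\mu_0\,\|\,\pi).
\end{equation}
We write $\kappa_2$ for the Poincar\'e constant of the hot particle alone, that is, of $(\pi_2,D_2)$.

\subsection{Convergence in $\chi^2$-Divergence}
Our first theorem makes no assumption on the number or the shape of the critical points.

\begin{theorem}\label{thm:PI}
Under Assumption \ref{ass}, we have $\kappa\le C\,\Phi(M^{2/d})+3M/a$ and $M\le Cr^{d/2}$. Consequently,
\begin{equation}\label{eq:PI}
\kappa\le C\Bigl(\Phi(r)+\frac{r^{d/2}}{a}\Bigr).
\end{equation}
\end{theorem}

The proof is in \S\ref{pf:PI}. The term $M/a$ is the relaxation time of the Metropolis independence sampler with target $\pi_1$ and proposal $\pi_2$, run at rate $a$ \citep{Liu96}. The other term is the cost of drawing the proposals from a diffusion instead of independently. For fixed $a$ and large $M$, this cost is of lower order.

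\subsection{Convergence in KL-Divergence}
The initial $\chi^2$-divergence is typically exponentially large in $r$, or infinite, while the initial KL-divergence is typically $O(r)$. This makes the log-Sobolev constant the more useful quantity for a cold start.

\begin{theorem}\label{thm:LSI}
Under Assumption \ref{ass},
\begin{equation}\label{eq:LSI}
\rho\le C R,\qquad\text{where}\quad R=r+r^{d/2-1}+\frac{r+r^{d/2}}{a}.
\end{equation}
\end{theorem}

The proof is in \S\ref{pf:LSI}. The bounds \eqref{eq:PI} and \eqref{eq:LSI} have the same order when $d\ge4$, and also when $d\ge2$ and $a$ is bounded.

To see what this means for optimization, let $\mu_0$ be the standard Gaussian, so that $\KL(\mu_0\,\|\,\pi)\le Cr$. Pinsker's inequality, \eqref{eq:decay} and the bound $\pi_1(U>\varepsilon)\le Me^{-\gamma\varepsilon}$ give
\[
\PP\bigl(U(X_t)>\varepsilon\bigr)\le Cr^{d/2}e^{-\varepsilon r/(2\tau_2)}+C\sqrt r\,e^{-2t/\rho}.
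\]
Take $r$ to be a large multiple of $\varepsilon^{-1}\log(1/\varepsilon)$. Up to logarithmic factors, the cold particle is $\varepsilon$-optimal with high probability after time $\varepsilon^{-\max(1,d/2-1)}+\varepsilon^{-\max(1,d/2)}/a$.

\subsection{The Zero-Temperature Limit}
We now fix the objective and the intensity and let $\tau_1\to0$. For $h\in\RR$, define
\begin{equation}\label{eq:Lambda}
\Lambda_a(h)=\inf\bigl\{D_2(u)+a\,\pi_2(\ind_{\{U<h\}}u^2):\ \pi_2(u^2)=1\bigr\}.
\end{equation}
This is the decay rate of the hot diffusion when it is killed at rate $a$ below height $h$. For a critical point $z$, let $\sigma(z)$ be the sum of the absolute values of the negative eigenvalues of $\nabla^2U(z)$. With the convention $\inf\emptyset=\infty$, put
\begin{equation}\label{eq:lstar}
\lambda_*=\min\Bigl\{\frac1{\kappa_2},\ \ \lambda_{\min}\bigl(\nabla^2U(x^*)\bigr),\ \ \inf_{z\ne x^*,\ \nabla U(z)=0}\bigl[\sigma(z)+\Lambda_a(U(z))\bigr]\Bigr\}.
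\end{equation}

\begin{theorem}\label{thm:limit}
Let $U\in C^2$ satisfy Assumption \ref{ass}, and fix $a$ and $\tau_2$.
\begin{itemize}
\item[(i)] We have $\liminf_{\tau_1\to0}1/\kappa\ge\lambda_*$. If all level sets of $U$ are Lebesgue null, then $\lim_{\tau_1\to0}1/\kappa=\lambda_*$.
\item[(ii)] We have $\lambda_*>0$ if and only if $x^*$ is the only global minimizer and $\nabla^2U(x^*)$ is invertible. In that case the infimum $h_1$ of $U$ over the other critical points is positive, and
\[
\limsup_{\tau_1\to0}\kappa\le\max\Bigl\{\frac1{\lambda_{\min}(\nabla^2U(x^*))},\ \frac{3\max(\kappa_2,1/a)}{\pi_2(U<h_1)}\Bigr\}.
\]
\end{itemize}
\end{theorem}

The proof is in \S\ref{pf:limit}. The three entries of \eqref{eq:lstar} are the rates at which the hot particle mixes, the cold particle relaxes at $x^*$, and the cold particle leaves another critical point $z$. In the last entry, $\sigma(z)$ comes from the instability of the gradient flow and $\Lambda_a(U(z))$ comes from swapping. At a spurious local minimum $\sigma(z)=0$, so swapping provides the entire rate. For example, for a one-dimensional double well with three critical points and upper minimum $z$, the gap converges to $\min\{1/\kappa_2,\,U''(x^*),\,\Lambda_a(U(z))\}$.

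The condition in (ii) is generic. It holds for $U(x)-\langle v,x\rangle$ for almost every $v$, by Sard's theorem for $\nabla U$ and the almost everywhere differentiability of the convex conjugate of $U$.

\subsection{Lower Bounds}
The next theorem shows that no term can be improved in \eqref{eq:PI} or \eqref{eq:LSI}.

\begin{theorem}\label{thm:lower}
Let $U\in C^2$ satisfy Assumption \ref{ass} and have at least two global minimizers, all with invertible Hessian. Fix $\tau_2$. There are $c,r_0>0$, depending on $U$ and $\tau_2$, such that the following hold for $r\ge r_0$ and $a\ge e^{-\sqrt r}$.
\begin{itemize}
\item[(i)] $\kappa\ge c\,(\Phi(r)+r^{d/2}/a)$.
\item[(ii)] If $U$ also has a strict local minimizer that is not global, then $\rho\ge cR$.
\item[(iii)] If $r\to\infty$ and $a\Phi(r)/r^{d/2}\to0$, in particular if $a$ is fixed, then
\[
\kappa=(1+o(1))\,\frac{M}{a\,b_d},\qquad b_d=\frac{\Gamma(d+1)}{\Gamma(d/2+1)^2}.
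\]
\end{itemize}
\end{theorem}

The proof is in \S\ref{pf:lower}. Some lower bound on $a$ is necessary, since $\kappa$ is finite even without swapping.

One may hope to do better with intermediate temperatures. Consider $K$ Langevin particles at temperatures $\tau_1=t_1\le\dots\le t_K\le\tau_2$, where each pair $i<j$ attempts Metropolis swaps with intensity $a_{ij}\ge0$. The invariant law is $\Pi=\bigotimes_k\pi_{t_k}$, and the Dirichlet form is $\sum_kt_k\Pi(|\nabla_{x_k}f|^2)+\sum_{i<j}a_{ij}\sS_{ij}(f)$, with $\sS_{ij}$ the analogue of \eqref{eq:S} in coordinates $i,j$. Let $\kappa^{(K)}$ be its Poincar\'e constant, and let $A=\sum_{i<j}a_{ij}$.

\begin{theorem}\label{thm:ladder}
Fix $d$ and $\tau_2$. There are $L,\alpha,\beta,c,r_0>0$ with the following property. For each $r\ge r_0$ there is $U\in C^\infty$ satisfying Assumption \ref{ass} such that every choice of temperatures and intensities with $K\le e^{\sqrt r}$ and $A\ge e^{-\sqrt r}$ has
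\[
\kappa^{(K)}\ge c\,\Bigl(\frac{\Phi(r/\log r)}{K}+\frac{(r/\log r)^{d/2}}{A}\Bigr).
\]
\end{theorem}

The proof is in \S\ref{pf:ladder}. Compare this with \eqref{eq:PI} for $a=A$. In the worst case and up to logarithms, $K$ replicas are at most $K$ times faster than two replicas with the same total swapping intensity. A larger gain requires more structure than Assumption \ref{ass} provides.

\appendix
\section{Background}\label{sec:back}
Since $\sS(f)\le2\pi(f^2)$, the form $\sE^a$ has domain $H^1(\pi)$. Compactly supported Lipschitz functions are dense in this space, so it suffices to prove functional inequalities for them. We use the following standard facts, in which $\nu$ is a probability measure. A general reference is \citet{BGL14}.

\begin{itemize}
\item[(B1)] \emph{Lyapunov criterion} \citep{BBCG08}. Suppose that $V\ge1$ and $\tau\Delta V-\langle\nabla U,\nabla V\rangle\le-V+b\ind_B$ for a ball $B$. Then $(\pi_\tau,D_\tau)$ has Poincar\'e constant at most $1+b\kappa_B$, where $\kappa_B$ is the corresponding constant of $\pi_\tau(\cdot\,|\,B)$.

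\item[(B2)] \emph{Sobolev inequalities.} On a ball $B\subset\RR^d$ we have $\|F\|_{L^{2q}(B)}^2\le C_B\|F\|_{H^1(B)}^2$, with $q=\infty$ if $d=1$ and $q=d/(d-2)$ if $d\ge3$. If $d=2$, this holds for all $1\le q<\infty$ with constant $C_B\,q$ \citep{Tru67}. On $\RR^d$ we have $\int|\varphi|^{2+4/d}\le C_d\int|\nabla\varphi|^2$ whenever $\int\varphi^2=1$ \citep{Mos64}.

\item[(B3)] \emph{Entropy inequalities.} Rothaus' lemma states that $\Ent_\nu(f^2)\le\Ent_\nu((f-\nu(f))^2)+2\Var_\nu(f)$. For bounded $k$ we also have $\nu(kf^2)\le\Ent_\nu(f^2)+\nu(f^2)\log\nu(e^k)$.

\item[(B4)] \emph{Convex wells.} If $\nabla^2U\succeq mI$ on a ball $O$, with $m>0$, then $\nu=\pi_1(\cdot\,|\,O)$ satisfies $\Var_\nu(g)\le(\tau_1/m)\nu(|\nabla g|^2)$ \citep{BL76}. By tensorization, if $\bar f$ is the mean of $f$ under $\nu\otimes\pi_2$, then
\[
\min(m,1/\kappa_2)\,\pi\bigl(\ind_O(x)(f-\bar f)^2\bigr)\le\sE^0(f).
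\]

\item[(B5)] \emph{Min--max principle.} The gap $1/\kappa$ is the infimum, over two-dimensional subspaces of $H^1(\pi)$ or of a dense subspace, of the maximum of $\sE^a(f)/\pi(f^2)$. In particular, it is at least the infimum of this quotient over any hyperplane.

\item[(B6)] \emph{Harmonic oscillator.} For a symmetric matrix $H$, let $q_H(\varphi)=\int|\nabla\varphi+\varphi H\xi/2|^2\ud\xi$, a form on $L^2(\RR^d)$ with core $C_c^\infty$. It separates along the eigenvectors of $H$. An eigenvalue $\lambda\neq0$ contributes the spectrum $\{\max(-\lambda,0)+j|\lambda|:j=0,1,\dots\}$, and $\lambda=0$ contributes $[0,\infty)$. Hence the bottom of the spectrum is the sum of the absolute values of the negative eigenvalues of $H$. If $H\succeq0$, the second min--max value is $\lambda_{\min}(H)$.
\end{itemize}

\section{Discussion and Conclusion}
We have found the worst-case order of the Poincar\'e and log-Sobolev constants of two-temperature replica exchange, and the zero-temperature limit of its spectral gap. We comment on what this says about the parameters.

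\vskip4pt
{\noindent\bf Choice of swapping intensity:} In the setting of Theorem \ref{thm:lower}, the gap is asymptotically proportional to $a$ as long as $a\ll r^{d/2}/\Phi(r)$. This threshold has order $\sqrt r$, $r/\log r$ or $r$ for $d=1$, $d=2$ or $d\ge3$. Raising $a$ beyond it gains at most a constant factor.

\vskip4pt
{\noindent\bf Choice of temperatures:} With a unique nondegenerate global minimizer, $\tau_1$ can be lowered indefinitely while the gap stays bounded below. The limit \eqref{eq:lstar} shows the two roles of $\tau_2$. It must be high enough for $\kappa_2$ to be moderate. It must also be low enough for $\pi_2$ to give weight to the region below the spurious minima, since $\Lambda_a(h)\le a\pi_2(U<h)$.

\vskip4pt
{\noindent\bf Limitations:} The results concern continuous time, and we do not analyze a discretization. The constants may be exponential in $d$ and $1/\tau_2$. The convergence in Theorem \ref{thm:limit} is not uniform in $U$. In Theorem \ref{thm:ladder} the objective depends on $r$, and we do not know whether the logarithms can be removed.

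\section{Detailed Proofs}\label{sec:proofs}
\subsection{Preliminary Estimates}
Dissipativity implies that every critical point has $|z|^2\le\beta/\alpha$, and that the radial derivative of $U$ is at least $\alpha|x|/2$ when $|x|^2\ge2\beta/\alpha$. With Young's inequality it also gives $|x|^2\le2\beta/\alpha+|\nabla U(x)|^2/\alpha^2$. Put $h_0=3L\beta/\alpha$. Using smoothness and $\min U=0$, we obtain
\begin{equation}\label{eq:growth}
\frac\alpha4|x|^2-\frac\beta2\le U(x)\le\frac L2|x-x^*|^2,\qquad |\nabla U|^2\le2LU,\qquad U\le h_0+\frac{L}{\alpha^2}|\nabla U|^2 .
\end{equation}
In particular $c\le Z_{\tau_2}\le C$. Define $n$ by $Z_{\tau_1}=e^n\int e^{-L|x|^2/(2\tau_1)}\ud x$. Then \eqref{eq:growth} and $M\ge1$ give
\begin{equation}\label{eq:M}
c\,r^{d/2}e^{-n}\le M\le C\,r^{d/2}e^{-n},\qquad 0\le n\le C\log r .
\end{equation}
Since $1/(2\tau_1)\le\gamma\le1/\tau_1$, it follows that
\begin{equation}\label{eq:tail}
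Me^{-\gamma U/2}\le C\quad\text{on }\{U>h_0\}.
\end{equation}

The function $V=e^{\alpha|x|^2/(4\tau_2)}$, also used by \citet{Chen19}, satisfies
\[
\tau_2\Delta V-\langle\nabla U,\nabla V\rangle\le\Bigl(\frac{\alpha d}2+\frac{\alpha\beta}{2\tau_2}-\frac{\alpha^2|x|^2}{4\tau_2}\Bigr)V.
\]
On a centered ball of radius $C$, the density of $\pi_2$ is bounded above and below by constants. Hence (B1) gives $\kappa_2\le C$.

Next, let $g$ be Lipschitz with compact support, and put $\varphi=g\,e^{-U/(2\tau)}/\sqrt{Z_\tau}$. Integrating by parts and using $|\Delta U|\le dL$ almost everywhere, we get
\begin{equation}\label{eq:ground}
D_\tau(g)=\tau\int\Bigl|\nabla\varphi+\frac{\varphi\nabla U}{2\tau}\Bigr|^2\ud x
\ge\tau\int|\nabla\varphi|^2\ud x+\frac{\pi_\tau(|\nabla U|^2g^2)}{4\tau}-\frac{dL}2\pi_\tau(g^2).
\end{equation}

The last preliminary estimate is the source of the function $\Phi$.

\begin{lemma}\label{lem:trace}
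Let $m\ge1$, and let $k$ be a function with $0\le k\le m$ and $\pi_2(k)\le2$. For all $F\in H^1(\pi_2)$,
\[
\pi_2(kF^2)\le C\Bigl(\Phi(m^{2/d})+\sup_{\{U>h_0\}}k\Bigr)\bigl(D_2(F)+\pi_2(F^2)\bigr).
\]
\end{lemma}
\begin{proof}
The supremum accounts for the integral over $\{U>h_0\}$. By \eqref{eq:growth}, the set $\{U\le h_0\}$ lies in a centered ball $B$ of radius $C$, on which $\pi_2$ is comparable to Lebesgue measure. For conjugate exponents $p,q$ we have $\|k\|_{L^p(\pi_2)}\le2m^{1/q}$. H\"older's inequality gives $\pi_2(\ind_BkF^2)\le Cm^{1/q}\|F\|_{L^{2q}(B)}^2$. Now apply (B2), with $q=\infty$, $q=1+\log m$ or $q=d/(d-2)$ for $d=1$, $d=2$ or $d\ge3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:PI}}\label{pf:PI}
\begin{proof}
Let $g(x)=\pi_2(f(x,\cdot))$ and $F(x,y)=f(x,y)-g(x)$. For each $x$ we have $\pi_2(F(x,\cdot)^2)\le\kappa_2D_2(f(x,\cdot))$. Therefore
\[
\Var_\pi(f)=\pi(F^2)+\Var_{\pi_1}(g)\le\kappa_2\sE_2(f)+\Var_{\pi_1}(g).
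\]
Apply Lemma \ref{lem:trace} to $F(x,\cdot)$ with $k=w$ and $m=M$, use \eqref{eq:tail}, and integrate over $x$. This gives
\[
\iint F^2\ud\pi_1\ud\pi_1\le C\Phi(M^{2/d})\,\sE_2(f).
\]
Now $g(x)-g(y)=-F+(f-\tilde f)+\tilde F$, and $w(x)w(y)\le M\,(w(x)\wedge w(y))$. Hence
\begin{align*}
\Var_{\pi_1}(g)=\frac12\iint\bigl(g(x)-g(y)\bigr)^2\ud\pi_1\ud\pi_1
&\le3\iint F^2\ud\pi_1\ud\pi_1+\frac32\iint(f-\tilde f)^2\ud\pi_1\ud\pi_1\\
&\le C\Phi(M^{2/d})\,\sE_2(f)+3M\,\sS(f).
\end{align*}
This proves the first bound. The others follow from \eqref{eq:M}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:LSI}}\label{pf:LSI}
We first bound the entropy of one particle by a weighted $L^2$ norm, in the spirit of \citet{Ros76}. The weight is truncated at $\log_+G^2$, which gives it the exponential moment needed in Lemma \ref{lem:weight}.

\begin{lemma}\label{lem:ent}
Let $\tau>0$, and let $G$ be Lipschitz with compact support and $\pi_\tau(G^2)=1$. Put $\psi_0=\min\{\log_+G^2,\,(U\wedge h_0)/\tau\}$. Then
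\[
\Ent_{\pi_\tau}(G^2)\le C\bigl(1+D_\tau(G)\bigr)+\log_+(Z_\tau/\tau^{d/2})+\pi_\tau(\psi_0G^2).
\]
\end{lemma}
\begin{proof}
Let $\varphi=Ge^{-U/(2\tau)}/\sqrt{Z_\tau}$, so that $\int\varphi^2=1$, and let
\[
J=\log_+(\tau^{d/2}\varphi^2)+\log_+(Z_\tau/\tau^{d/2})+(U-h_0)_+/\tau .
\]
Then $J\ge0$ and $\log_+G^2\le J+(U\wedge h_0)/\tau$, so $\log_+G^2\le J+\psi_0$. By $\log_+t\le(d/2)t^{2/d}$, (B2) and \eqref{eq:growth},
\[
\pi_\tau(JG^2)\le C\tau\int|\nabla\varphi|^2\ud x+\log_+(Z_\tau/\tau^{d/2})+\frac C\tau\,\pi_\tau(|\nabla U|^2G^2).
\]
The claim follows from \eqref{eq:ground}.
\end{proof}

At $\tau=\tau_2$ we have $\psi_0\le C$, so $\Ent_{\pi_2}(u^2)\le C(D_2(u)+\pi_2(u^2))$ on $H^1(\pi_2)$. Rothaus' lemma and $\kappa_2\le C$ turn this into
\begin{equation}\label{eq:hotLSI}
\Ent_{\pi_2}(u^2)\le C D_2(u).
\end{equation}
At $\tau=\tau_1$ we control the weighted term by swapping the cold particle into a ball around $x^*$ whose size is adapted to the weight.

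\begin{lemma}\label{lem:weight}
Let $\psi$ be a measurable function with values in $\{0\}\cup[n+1,\infty)$ such that $\psi\le(U\wedge h_0)/(12\tau_1)$ and $\pi_1(e^{3\psi})\le2$. For $f\ge0$, put $G(x)=\pi_2(f(x,\cdot)^2)^{1/2}$. Then
\[
\pi_1(\psi G^2)\le CR\,\sE^a(f)+C\pi(f^2).
\]
\end{lemma}
\begin{proof}
Let $F(x,y)=f(x,y)-G(x)$ and $g(x)=\pi_2(f(x,\cdot))$. Since $0\le g\le G$,
\begin{equation}\label{eq:FG}
\pi_2(F(x,\cdot)^2)=2G(G-g)\le2(G^2-g^2)\le2\kappa_2D_2(f(x,\cdot)).
\end{equation}
If $\psi(x)=0$, set $p(x,\cdot)=0$. Otherwise $1\le\psi(x)\le Cr$. In that case let $B_x$ be the ball with center $x^*$ and radius $(2\tau_1\psi(x)/L)^{1/2}$, and set $p(x,y)=\ind_{B_x}(y)/\pi_2(B_x)$. For $y\in B_x$ we have $U(y)\le\tau_1\psi(x)\le U(x)\wedge h_0$. Together with \eqref{eq:M} and $\psi(x)\ge n$, this gives
\[
p(x,y)\le C\bigl(r/\psi(x)\bigr)^{d/2},\qquad w(y)\ge w(x),\qquad w(y)\ge Me^{-\psi(x)}\ge c\,r^{d/2}e^{-2\psi(x)}.
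\]
Consequently, for all $x$ and $y$,
\begin{equation}\label{eq:kernel}
\psi(x)p(x,y)\le C(r+r^{d/2}),\qquad \psi(x)p(x,y)\le Ce^{3\psi(x)}w(y).
\end{equation}
We integrate the inequality
\[
G(x)^2\le4\bigl[F(x,y)^2+(f-\tilde f)(x,y)^2+F(y,x)^2+G(y)^2\bigr]
\]
against $\psi(x)p(x,y)\,\pi_1(\mathrm{d}x)\pi_2(\mathrm{d}y)$. The left side becomes $\pi_1(\psi G^2)$. Call the four integrals in the bracket $I_1,\dots,I_4$.

For $I_1$, apply Lemma \ref{lem:trace} with $k=p(x,\cdot)$, which vanishes on $\{U>h_0\}$. We have $\psi\,\Phi(Cr/\psi)\le C(r+r^{d/2-1})$. This follows from $\Phi(t)\le t$ when $d\le4$, and from $\psi\ge1$ when $d>4$. By \eqref{eq:FG}, we get $I_1\le C(r+r^{d/2-1})\sE_2(f)$.

For $I_2$, note that $w(x)=w(x)\wedge w(y)$ wherever $p(x,y)>0$. The first bound in \eqref{eq:kernel} gives $I_2\le C(r+r^{d/2})\sS(f)$.

For $I_3$, put $k=e^{3\psi}w$. Then $\pi_2(k)\le2$, and $k\le Me^{-\gamma U/2}$ because $3\psi\le U/(4\tau_1)\le\gamma U/2$. The second bound in \eqref{eq:kernel}, Lemma \ref{lem:trace}, \eqref{eq:tail} and \eqref{eq:FG} give
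\[
I_3\le C\int\pi_2\bigl(kF(y,\cdot)^2\bigr)\,\pi_1(\mathrm{d}y)\le C\Phi(r)\,\sE_2(f)\le CR\,\sE_2(f).
\]

Finally, the same bound in \eqref{eq:kernel} gives $I_4\le C\pi_1(e^{3\psi})\pi_1(G^2)\le C\pi(f^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LSI}]
Let $f\ge0$ be Lipschitz with compact support and $\pi(f^2)=1$. Define $G$ as in Lemma \ref{lem:weight}. By Cauchy--Schwarz, $D_1(G)\le\sE_1(f)$. The chain rule for entropy and \eqref{eq:hotLSI} give
\[
\Ent_\pi(f^2)=\int\Ent_{\pi_2}(f(x,\cdot)^2)\,\pi_1(\mathrm{d}x)+\Ent_{\pi_1}(G^2)\le C\sE_2(f)+\Ent_{\pi_1}(G^2).
\]
Take $\psi_0$ from Lemma \ref{lem:ent} with $\tau=\tau_1$, and set $\psi=(\psi_0/12)\ind_{\{\psi_0\ge12(n+1)\}}$. Since $e^{3\psi}\le1+G^2$, Lemma \ref{lem:weight} applies. Moreover $\psi_0\le12\psi+12(n+1)$ and $\log_+(Z_{\tau_1}/\tau_1^{d/2})\le n+C$. The two lemmas therefore yield
\[
\Ent_\pi(f^2)\le CR\,\sE^a(f)+C(n+1)\,\pi(f^2).
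\]
This extends to all $f\in H^1(\pi)$ by homogeneity, density and $\sE^a(|f|)\le\sE^a(f)$. Rothaus' lemma then gives $\rho\le CR+C(n+1)\kappa$.

It remains to absorb the factor $n+1$, using that $M$ decreases exponentially in $n$. By \eqref{eq:M}, we have $(n+1)M\le Cr^{d/2}$. Likewise $(n+1)\Phi(M^{2/d})$ is at most $Cr^{d/2-1}$ if $d\ge3$, and at most $C\log^2r\le Cr$ if $d\le2$. The first bound of Theorem \ref{thm:PI} now shows that $(n+1)\kappa\le CR$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}\label{pf:limit}
We show that at low temperature the swapping term acts as a killing term. The rest is the localization and harmonic approximation method of semiclassical analysis \citep{Sim83}.

\begin{lemma}\label{lem:kill}
Let $\delta\in(0,1)$ and $\eta(x,y)=e^{-\gamma|U(x)-U(y)|/2}$. For all $f\in L^2(\pi)$,
\[
(1-\delta)\,\pi\bigl(\ind_{\{U(y)<U(x)-\delta\}}f^2\bigr)-\delta^{-1}e^{-\gamma\delta}\pi(f^2)\le\sS(f)\le\pi\bigl((\ind_{\{U(y)<U(x)\}}+2\eta)f^2\bigr).
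\]
\end{lemma}
\begin{proof}
By symmetry, $\sS(f)$ is at least the integral of $w(x)(f-\tilde f)^2$ over $\{U(y)<U(x)-\delta\}$ with respect to $\pi_2\otimes\pi_2$. On this set $w(x)\le e^{-\gamma\delta}w(y)$. The lower bound follows from $(f-\tilde f)^2\ge(1-\delta)f^2-\tilde f^2/\delta$.

For the upper bound, expand the square in \eqref{eq:S} and use Cauchy--Schwarz:
\[
\sS(f)=\pi(sf^2)-\iint\eta\sqrt{w(x)w(y)}\,f\tilde f\ud\pi_2\ud\pi_2\le\pi\bigl((s+\eta)f^2\bigr).
\]
It remains to note that $s\le\ind_{\{U(y)<U(x)\}}+\eta$.
\end{proof}

\begin{lemma}\label{lem:Lambda}
The function $\Lambda_a$ is nondecreasing and left-continuous. With $p=\pi_2(U<h)$, it satisfies $(p/3)\min(a,1/\kappa_2)\le\Lambda_a(h)\le ap$.
\end{lemma}
\begin{proof}
Monotonicity is clear, and $u=1$ gives the upper bound. For the lower bound, assume $p>0$ and write $u=\pi_2(u)+v$. With norms in $L^2(\pi_2)$, we have $|\pi_2(u)|\sqrt p\le\|u\ind_{\{U<h\}}\|+\|v\|$. Hence
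\[
\|u\|^2=\pi_2(u)^2+\|v\|^2\le\frac2p\|u\ind_{\{U<h\}}\|^2+\frac3p\kappa_2D_2(u),
\]
which gives the lower bound.

For left-continuity, let $E=\{h-\delta\le U<h\}$, so that $p_\delta=\pi_2(E)\to0$ as $\delta\downarrow0$. We may assume $p_\delta>0$. If $\|u\|=1$, then (B3) with $k=\log(1/p_\delta)\ind_E$ and \eqref{eq:hotLSI} give
\[
\log(1/p_\delta)\,\pi_2(\ind_Eu^2)\le CD_2(u)+\log2 .
\]
The infimum in \eqref{eq:Lambda} can be restricted to $D_2(u)\le a+1$. Thus $\Lambda_a(h)-\Lambda_a(h-\delta)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
\emph{Lower bound on the gap.} We may assume $\lambda_*>0$. Fix $0<\varepsilon<\min(1,\lambda_*/2)$. For an orthogonal projection $P$ and a compactly supported Lipschitz $g$, integration by parts gives
\[
0\le\tau_1\pi_1\bigl(|P(\nabla g-g\nabla U/\tau_1)|^2\bigr)=\tau_1\pi_1(|P\nabla g|^2)+\pi_1\bigl(g^2\Tr(P\nabla^2U)\bigr).
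\]
Hence
\begin{equation}\label{eq:saddle}
D_1(g)\ge-\pi_1\bigl(g^2\Tr(P\nabla^2U)\bigr).
\end{equation}
For each critical point $z\ne x^*$, let $P_z$ project onto the negative eigenspace of $\nabla^2U(z)$. By Lemma \ref{lem:Lambda}, there are $\delta_z\in(0,\varepsilon)$ and an open ball $O_z\ni z$ such that
\begin{equation}\label{eq:Oz}
-\Tr(P_z\nabla^2U(x))\ge\sigma(z)-\varepsilon,\qquad\Lambda_a(U(x)-\delta_z)\ge\Lambda_a(U(z))-\varepsilon\qquad(x\in O_z).
\end{equation}
Choose also an open ball $O_*\ni x^*$ on which $\nabla^2U\succeq(\lambda_*-\varepsilon)I$.

The critical set is compact, so it is covered by $O_*$ and finitely many balls $O_{z_1},\dots,O_{z_\ell}$. Let $\delta=\min(\varepsilon,\delta_{z_1},\dots,\delta_{z_\ell})$. Choose smooth functions $\chi_*,\chi_0,\chi_1,\dots,\chi_\ell$ of $x$ whose squares sum to one, such that $\chi_*$ is supported in $O_*$, $\chi_j$ is supported in $O_{z_j}$ for $j\ge1$, and $\chi_0$ vanishes near the critical set. None of these choices depends on $\tau_1$. Define
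\[
Q(f)=\sE^0(f)+a\,\pi\bigl(\ind_{\{U(y)<U(x)-\delta\}}f^2\bigr).
\]
Lemma \ref{lem:kill} gives $\sE^a(f)\ge(1-\varepsilon)Q(f)-o(1)\pi(f^2)$, uniformly in $f$. Since $\sum_j\chi_j\nabla\chi_j=0$, with the sum over all the cutoffs,
\[
Q(f)=\sum_jQ(\chi_jf)-\tau_1\sum_j\pi(|\nabla\chi_j|^2f^2)\ge\sum_jQ(\chi_jf)-o(1)\pi(f^2).
\]

Suppose that $\pi(\chi_*f)=0$. We claim that $Q(\chi_jf)\ge(\lambda_*-2\varepsilon)\pi(\chi_j^2f^2)$ for every cutoff when $\tau_1$ is small. For $\chi_*$ this is (B4). For $\chi_0$ it follows from \eqref{eq:ground} in the variable $x$, since $|\nabla U|$ is bounded away from zero on the support of $\chi_0$. For $j\ge1$, apply \eqref{eq:saddle} in $x$ and the definition \eqref{eq:Lambda} in $y$, and then use \eqref{eq:Oz}. By (B5), we conclude that $\liminf1/\kappa\ge(1-\varepsilon)(\lambda_*-2\varepsilon)$. Now let $\varepsilon\to0$.

\emph{Upper bound on the gap.} Assume that the level sets are null. By Lemma \ref{lem:kill},
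\[
\sE^a(f)\le Q^+(f):=\sE^0(f)+a\,\pi\bigl((\ind_{\{U(y)<U(x)\}}+2\eta)f^2\bigr).
\]
For a critical point $z$, a function $\varphi\in C_c^\infty$ and a bounded Lipschitz function $u$, put
\[
f_{z,\varphi,u}(x,y)=Z_{\tau_1}^{1/2}\tau_1^{-d/4}e^{U(x)/(2\tau_1)}\varphi\Bigl(\frac{x-z}{\sqrt{\tau_1}}\Bigr)u(y).
\]
Its squared norm in $L^2(\pi)$ is $\|\varphi\|_2^2\,\pi_2(u^2)$. As $\tau_1\to0$, we have $\nabla U(z+\sqrt{\tau_1}\xi)/\sqrt{\tau_1}\to\nabla^2U(z)\xi$ locally uniformly. For each $y$ with $U(y)\ne U(z)$, the weight in $Q^+$ tends to $\ind_{\{U(y)<U(z)\}}$, uniformly over $|x-z|=O(\sqrt{\tau_1})$. The identity in \eqref{eq:ground} and dominated convergence give
\[
Q^+(f_{z,\varphi,u})\to q_{\nabla^2U(z)}(\varphi)\,\pi_2(u^2)+\|\varphi\|_2^2\,\bigl[D_2(u)+a\pi_2(\ind_{\{U<U(z)\}}u^2)\bigr].
\]
Pointwise convergence of quadratic forms on a fixed two-dimensional space is uniform on its unit circle. We may therefore apply (B5) and (B6) to the following subspaces. In each, $\varphi_0$ is normalized and $q_{\nabla^2U(x^*)}(\varphi_0)$ is arbitrarily small.
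\begin{itemize}
\item Take $z=x^*$ and $\varphi=\varphi_0$, and let $u$ range over the span of $1$ and a near-optimizer for $\kappa_2$. This gives $\limsup1/\kappa\le1/\kappa_2$.
\item Take $z=x^*$ and $u=1$, and let $\varphi$ range over a nearly optimal two-dimensional space for $q_{\nabla^2U(x^*)}$. This gives $\limsup1/\kappa\le\lambda_{\min}(\nabla^2U(x^*))$.
\item For $z\ne x^*$, take the span of $f_{x^*,\varphi_0,1}$ and $f_{z,\varphi,u}$, with $\varphi$ and $u$ nearly optimal for $\sigma(z)$ and $\Lambda_a(U(z))$. The two supports are eventually disjoint, so neither $Q^+$ nor the norm has a cross term. This gives $\limsup1/\kappa\le\sigma(z)+\Lambda_a(U(z))$.
\end{itemize}
This proves (i).

\emph{Part (ii).} A second global minimizer $z$ has $\sigma(z)=\Lambda_a(0)=0$, and a singular Hessian at $x^*$ has $\lambda_{\min}=0$. In both cases $\lambda_*=0$. Otherwise $x^*$ is an isolated critical point, so the other critical points form a compact set on which $U>0$. Thus $h_1>0$. The third entry of \eqref{eq:lstar} is then bounded below by Lemma \ref{lem:Lambda}, which gives $\lambda_*>0$ and the stated estimate.
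\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}
\begin{proof}
In this proof the constants may depend on $U$. The global minimizers are isolated, so there are finitely many. Surround them by balls $O_1,\dots,O_N$ with disjoint closures on which $U$ is strongly convex. Let $O=\bigcup_iO_i$ and $h=\inf_{O^c}U>0$. Laplace's method gives
\[
M\asymp r^{d/2},\qquad\pi_1(O^c)\le Ce^{-cr},\qquad\pi_1(O_i)\to p_i>0,\qquad\pi_1(e^{U/(2\tau_1)})=Z_{2\tau_1}/Z_{\tau_1}\le C.
\]
It also shows that under $\pi_1(\cdot\,|\,O_i)$ the variable $\gamma U$ converges in law to the Gamma distribution with shape $d/2$ and scale $1$. For independent $T,T'$ with this law,
\[
\EE\,e^{T\wedge T'}=\frac{2}{\Gamma(d/2)^2}\int_0^\infty e^{-t}t^{d/2-1}\,\frac{t^{d/2}}{d/2}\ud t=b_d .
\]
We will use \eqref{eq:S} in the form
\begin{equation}\label{eq:MS}
M\sS(f)=\frac12\iint e^{\gamma(U(x)\wedge U(y))}(f-\tilde f)^2\ud\pi_1\ud\pi_1 .
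\end{equation}
Fix $g\in C_c^\infty$ with values in $[0,1]$, equal to $1$ on $O_1$ and to $0$ on the other balls. Then $\Var_{\pi_1}(g)\to p_1(1-p_1)$ and $D_1(g)\le Ce^{-cr}$.

\emph{Step 1: the term $r^{d/2}/a$.} Take $f(x,y)=g(x)$. The part of \eqref{eq:MS} outside $O\times O$ is at most $M^2e^{-\gamma h}\to0$. On $O_i\times O_j$, rescale both variables by $\sqrt{\tau_1}$ about the minimizers. Dominated convergence applies because $\gamma(U(x)\wedge U(y))\le(U(x)+U(y))/(2\tau_1)$. We obtain $M\sS(f)\to b_d\,p_1(1-p_1)$. Hence, uniformly in $a\ge e^{-\sqrt r}$,
\begin{equation}\label{eq:swaplower}
1/\kappa\le(1+o(1))\,ab_d/M+Ce^{-cr}=(1+o(1))\,ab_d/M .
\end{equation}

\emph{Step 2: the term $\Phi(r)$.} We construct a symmetric test function, on which swaps have no effect. Let $\ell(t)=\log(e+1/t)$, and set
\[
u=1\quad(d=1),\qquad u=\frac{\ell(U+\tau_1)}{\ell(\tau_1)}\quad(d=2),\qquad u=(1+U/\tau_1)^{-d}\quad(d\ge3).
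\]
Since $\ell\ge1$, $|\ell'(t)|\le1/t$ and $|\nabla U|^2\le2LU$, in all cases we have $u\ge(1+U/\tau_1)^{-d}$ and $|\nabla u|^2\le Cu^2/\tau_1$. In particular $\pi_1(u^{-2})\le C$. We also have
\begin{equation}\label{eq:cap}
\pi_2(u^2+|\nabla u|^2)\le C/\Phi(r).
\end{equation}
This is trivial for $d=1$. For $d\ge3$, quadratic growth at the minimizers gives $\pi_2(u^2)\le C\tau_1^{d/2}$, which suffices. For $d=2$, it gives $\pi_2(\ell(U)^2)\le C$ and $\pi_2((U+\tau_1)^{-1})\le C\log r$, and we use $|\nabla u|^2\le2L\,\ell(\tau_1)^{-2}(U+\tau_1)^{-1}$.

Put $\theta(x,y)=u(y)/(u(x)+u(y))$ and $f(x,y)=g(x)+\theta(x,y)(g(y)-g(x))$. Then $f=\tilde f$, and
\[
\theta\le\frac{u(y)}{u(x)},\qquad|\nabla_y\theta|\le\frac{|\nabla u(y)|}{u(x)},\qquad\sqrt{\tau_1}\,|\nabla_x\theta|\le C\frac{u(y)}{u(x)}.
\]
By \eqref{eq:cap}, for every $a$,
\[
\sE^a(f)=\sE^0(f)\le CD_1(g)+C\pi_1(u^{-2})\,\pi_2(u^2+|\nabla u|^2)\le C/\Phi(r).
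\]
If $d\ge2$, then $\pi(\theta^2)\to0$, so $\Var_\pi(f)\to p_1(1-p_1)$. If $d=1$, then $\theta=1/2$ and $\Var_\pi(f)\ge\Var_{\pi_1}(g)/4$. Hence $\kappa\ge c\Phi(r)$. Together with \eqref{eq:swaplower}, this proves (i).

\emph{Step 3: the log-Sobolev constant.} Linearization gives $\rho\ge2\kappa$, so by (i) it suffices to show $\rho\ge cr/a$ and $\rho\ge cr$. Let $z$ be a strict local minimizer with $U(z)>0$. Choose a nonnegative $v\in C_c^\infty$ that equals $1$ near $z$ and is supported in a closed ball on which $z$ is the only minimizer. On the support of $\nabla v$ we have $U\ge U(z)+c$, so $D_1(v)\le Ce^{-cr}\pi_1(v^2)$. Choose also a nonzero, nonnegative $k\in C_c^\infty$ supported in $\{U\ge U(z)+1\}$. Then $\pi_1(\operatorname{supp}k)\le C\pi_1(v^2)$. Consider
\[
f_1(x,y)=v(x),\qquad f_2(x,y)=v(x)k(y)+k(x)v(y).
\]
Both vanish unless $U(x)\ge U(z)$, an event of probability at most $Me^{-\gamma U(z)}\le e^{-cr}$ for large $r$. Jensen's inequality gives $\Ent_\pi(f_i^2)\ge\pi(f_i^2)\log(1/\pi(f_i\neq0))\ge cr\,\pi(f_i^2)$. For the first function, $\sE^a(f_1)\le(2a+Ce^{-cr})\pi(f_1^2)\le Ca\,\pi(f_1^2)$. The second is symmetric, so $\sE^a(f_2)=\sE^0(f_2)\le C\pi_1(v^2)\le C\pi(f_2^2)$. This proves (ii).

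\emph{Step 4: the exact constant.} For each $r$, choose $f$ with $\pi(f)=0$, $\pi(f^2)=1$ and $\sE^a(f)\le(1+o(1))/\kappa$. By \eqref{eq:swaplower} and the hypothesis of (iii), we have $\sS(f)\to0$ and $\Phi(r)\sE^0(f)\to0$. Let $m_i$ be the mean of $f$ given $x\in O_i$. These numbers are bounded. By (B4),
\begin{equation}\label{eq:wells}
\pi\bigl(\ind_{O_i}(x)(f-m_i)^2\bigr)\le C\sE^0(f)\to0 .
\end{equation}
Lemma \ref{lem:trace}, with $k=w$ and $F=f(x,\cdot)-m_i$, then gives
\begin{equation}\label{eq:coldcold}
\iint\ind_{O_i}(x)(f-m_i)^2\ud\pi_1\ud\pi_1\le C\Phi(r)\sE^0(f)\to0 .
\end{equation}
Next apply \eqref{eq:Lambda} with intensity $1$, and Lemma \ref{lem:kill} with $\delta=(h\wedge1)/2$. We get
\[
\Lambda_1(h/2)\,\pi\bigl(\ind_{O^c}(x)f^2\bigr)\le\sE_2(f)+2\sS(f)+o(1)\to0,
\]
and $\Lambda_1(h/2)>0$ by Lemma \ref{lem:Lambda}. With \eqref{eq:wells}, this shows that $\sum_ip_im_i\to0$ and $\sum_ip_im_i^2\to1$.

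In \eqref{eq:MS}, restrict the integral to $O\times O$ and truncate the exponential at a fixed level $b$. By \eqref{eq:coldcold}, we may then replace $f-\tilde f$ by $m_i-m_j$ on $O_i\times O_j$ with error $o(1)$. Therefore
\[
M\sS(f)\ge\EE\bigl[b\wedge e^{T\wedge T'}\bigr]\cdot\frac12\sum_{i,j}p_ip_j(m_i-m_j)^2-o(1)=\EE\bigl[b\wedge e^{T\wedge T'}\bigr]-o(1).
\]
Letting $b\to\infty$ gives $\liminf M\sS(f)\ge b_d$, so $1/\kappa\ge(1-o(1))\,ab_d/M$. Together with \eqref{eq:swaplower}, this proves (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:ladder}}\label{pf:ladder}
\begin{proof}
Fix a smooth $V\ge0$ that equals $|x|^2$ for $|x|\le2$ and for $|x|\ge6$, is at least $1$ for $2\le|x|\le3$, and vanishes on $\Omega=\{4\le|x|\le5\}$. Fix a smooth $\chi$ with values in $[0,1]$ that vanishes for $|x|\le2$ and equals $1$ for $|x|\ge3$. Let
\[
U=V+h\chi,\qquad h=(d+1)\tau_1\log r\asymp\frac{\log r}{r}.
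\]
For large $r$ we have $\tau_1\le h\le1$, and Assumption \ref{ass} holds with constants independent of $r$. Moreover $U=h$ on $\Omega$, and $\{U<h\}=\{|x|<\sqrt h\}$. By \eqref{eq:M},
\[
\pi_{\tau_1}(U\ge h)\le Me^{-\gamma h}\le Cr^{-1/2}\le1/2 .
\]
By Cauchy--Schwarz, any $f$ that vanishes when $|x_1|<\sqrt h$ thus has $\Var_\Pi(f)\ge\Pi(f^2)/2$. We use two such functions.

\emph{First test function.} There is a Lipschitz $v$ that vanishes for $|x|\le\sqrt h$, equals $1$ for $|x|\ge2$, and has $\int|\nabla v|^2\ud x\le C/\Phi(1/h)$. Indeed, take $v$ radial and harmonic in between. Let $f=\prod_{k=1}^Kv(x_k)$, which no swap changes. Since $U\ge h$ wherever $\nabla v\ne0$, at every temperature $t$ we have
\[
\frac{\pi_t(|\nabla v|^2)}{\pi_t(v^2)}\le\frac{e^{-h/t}\int|\nabla v|^2\ud x}{e^{-h/t}|\Omega|}\le\frac{C}{\Phi(1/h)}.
\]
Summing over the replicas gives $1/\kappa^{(K)}\le CK/\Phi(1/h)$.

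\emph{Second test function.} Now fix a smooth $v$ with values in $[0,1]$ that vanishes for $|x|\le1$ and equals $1$ for $|x|\ge2$. Let $I=\{k:t_k\le h\}$, which contains $1$, and let $f=\prod_{k\in I}v(x_k)$. Since $U\ge1$ wherever $\nabla v\ne0$, each $k\in I$ contributes at most $Ce^{-(1-h)/t_k}\Pi(f^2)\le Ce^{-1/h}\Pi(f^2)$ to the diffusion part of the form.

Only swaps between $i\in I$ and $j\notin I$ change $f$. For such a pair,
\[
\frac{\sS_{ij}(f)}{\Pi(f^2)}\le\frac{\iint e^{-(U(x)\vee U(y))/t_i}\,(v(x)-v(y))^2\ud x\ud y}{2\int v^2e^{-U/t_i}\ud x\int e^{-U/t_j}\ud y}.
\]
The denominator is at least $2|\Omega|^2e^{-h/t_i-1}$, because $t_j>h$. By symmetry, the numerator is twice the integral over $\{v(x)>v(y)\}$. On this set $|x|>1$ and $|y|<2$, so $U(x)\ge h$ and $U(y)=|y|^2$. Since $t_i\le h$,
\[
\frac{U(x)\vee U(y)-h}{t_i}\ge\frac{U(x)\vee U(y)-h}{h}\ge\frac{U(x)+|y|^2}{2h}-1 .
\]
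It follows that
\[
\frac{\sS_{ij}(f)}{\Pi(f^2)}\le C\int e^{-V(x)/2}\ud x\int e^{-|y|^2/(2h)}\ud y\le Ch^{d/2}.
\]
Hence $1/\kappa^{(K)}\le C(Ah^{d/2}+Ke^{-1/h})\le CAh^{d/2}$ for large $r$, by the restrictions on $K$ and $A$. The two bounds on $1/\kappa^{(K)}$ prove the theorem.
\end{proof}

\end{document}
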